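\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\We}{W^{(\eta)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[U-statistics of local sample moments: a short proof]
{A short proof of the central limit theorem for U-statistics of local
sample moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Dehling, Giraudo and Schmidt on the
asymptotic normality of U-statistics built from blockwise sample moments of a
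weakly dependent process. Conditioning each entry on the innovations of its own
block makes the entries independent, and the triangle inequality shows that the
error is negligible. A quantile coupling then reduces the claim to Hoeffding's
theorem for an i.i.d.\ sample. The argument works under a weaker dependence
condition than the original one and needs no non-degeneracy assumption.
\end{abstract}
\maketitle

\section{Introduction}

The U-statistic of a sample $\xi_1,\dots,\xi_b$ with symmetric measurable
kernel $h\colon\R^2\to\R$ is the average
\[
 U_b(\xi_\bullet):=\frac1{b(b-1)}\sum_{1\le j\ne k\le b}h(\xi_j,\xi_k).
\]
Such averages go back to \citet{Ha} and \citet{Ho}. Hoeffding's theorem says
that, if the $\xi_j$ are i.i.d.\ and $\E[h(\xi_1,\xi_2)^2]<\infty$, then
\begin{equation}\label{eq:hoeffding}
 \sqrt b\,\big(U_b(\xi_\bullet)-\E[U_b(\xi_\bullet)]\big)\to
 N\big(0,\,4\Cov(h(\xi_1,\xi_2),h(\xi_2,\xi_3))\big)
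\end{equation}
in distribution as $b\to\infty$. Here and below, $N(0,0)$ is the point mass
at $0$.

In this paper the sample consists of summaries of a stationary time series
$(X_t)_{t\in\Z}$ over the blocks $B_{n,j}:=\{(j-1)\ell_n+1,\dots,j\ell_n\}$,
$1\le j\le b_n$. For a measurable $g\colon\R^m\to\R$, put
\begin{equation}\label{eq:W}
 W_{n,j}:=\sqrt{\ell_n}\,
 g\bigg(\frac1{\ell_n}\sum_{t\in B_{n,j}}(X_t,X_t^2,\dots,X_t^m)\bigg),
 \qquad U_n:=U_{b_n}(W_{n,\bullet}).
\end{equation}
With $h(x,y)=|x-y|$, statistics of this form were used by \citet{SWFD} to detect
a changing variance and by \citet{Sch} to detect a changing mean. The main result
of \citet*{DGS}, their Theorem~2, is a central limit theorem for $U_n$ with
general $g$ and a Lipschitz kernel, when $(X_t)$ is a functional of i.i.d.\
innovations. It applies, for instance, to local skewness and kurtosis.

Their proof, the only one we know of, conditions each $X_t^k$ on the innovations
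within a fixed distance $M$ of $t$. For each $M$, the blocks are trimmed to make
them independent, and a Hoeffding decomposition for triangular arrays gives a
normal limit. One then has to let $M\to\infty$. This takes a telescoping series
of U-statistics, a moment inequality for U-statistics with dependent entries,
and a separate argument for the convergence of the variances.

Our goal is to show that the parameter $M$, and all the work attached to it, can
be avoided. We condition the whole $j$-th entry, once, on the innovations
indexed by $B_{n,j}$. A shift by $u$ moves at most $|u|$ points of a block out
of that block, whatever its length. Hence the innovations outside a block have a
bounded total influence on the block sum, and the conditioning changes each
entry by $O(\ell_n^{-1/2})$. The theorem assumes $b_n/\ell_n\to0$, so this error
remains negligible after multiplication by $\sqrt{b_n}$. No cancellation between
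the terms of the U-statistic is needed to control it.

Replacing blocks by independent ones is a familiar device. \citet{SWFD} do so
for their statistic under absolute regularity, after shortening the blocks.
Closest to our conditioning are the constructions of
\citet[Proposition~5.7]{MS} and \citet[Section~3.1]{BK}, who resample the
innovations outside each block to obtain Gaussian approximations of partial sums.
Our contribution is the observation that one step of this kind removes all the
dependence between the entries in the theorem of \citet{DGS}.

\section{Main results}

We write $|\cdot|$ for the Euclidean norm and $\|Y\|_2:=(\E|Y|^2)^{1/2}$.
Throughout, the kernel $h$ is symmetric and Lipschitz-continuous:
\begin{equation}\label{eq:lip}
 |h(x,y)-h(x',y')|\le L\,(|x-x'|+|y-y'|).
\end{equation}
We begin with independent entries. For such a kernel, \eqref{eq:hoeffding}
remains true when the law of the sample varies with $n$ and converges.

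\begin{theorem}\label{thm:iid}
Let $b_n\to\infty$ and, for each $n$, let $Y_{n,1},\dots,Y_{n,b_n}$ be i.i.d.
Suppose that $Y_{n,1}\to\xi$ in distribution and that $(Y_{n,1}^2)_{n\ge1}$ is
uniformly integrable. Then, in distribution,
\[
 \sqrt{b_n}\,\big(U_{b_n}(Y_{n,\bullet})-\E[U_{b_n}(Y_{n,\bullet})]\big)\to
 N\big(0,\,4\Cov(h(\xi_1,\xi_2),h(\xi_2,\xi_3))\big),
\]
where $\xi_1,\xi_2,\xi_3$ are independent copies of $\xi$.
\end{theorem}

The coupling by which we prove this is a standard tool in the theory of the
bootstrap; see \citet{BF} and, for U-statistics, \citet{DM}.

We turn to dependent data. Let $X_t=f((\varepsilon_{t-u})_{u\in\Z})$ with
$f\colon\R^\Z\to\R$ measurable and $(\varepsilon_u)_{u\in\Z}$ i.i.d. For any
measurable function $Y$ of $(\varepsilon_u)_{u\in\Z}$, let $Y^{*,i}$ be the same
function evaluated after $\varepsilon_i$ has been replaced by a copy independent
of the whole sequence. The physical dependence coefficients of \citet{Wu} for
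the $k$-th powers are
\[
 \delta_i\big((X_t^k)_{t\in\Z}\big):=\big\|X_0^k-(X_0^{*,i})^k\big\|_2 .
\]
The next statement contains Theorem~2 of \citet{DGS}.

\begin{theorem}\label{thm:main}
Suppose that
\begin{enumerate}
\item $h$ is symmetric and satisfies \eqref{eq:lip};
\item $\E[X_0^{2m}]<\infty$ and
\begin{equation}\label{eq:dep}
 \sum_{i\in\Z}\sum_{k=1}^m|i|\,\delta_i\big((X_t^k)_{t\in\Z}\big)<\infty;
\end{equation}
\item $g$ vanishes at $v_0:=(\E[X_0^k])_{k=1}^m$ and, for some $a>0$, is
differentiable with bounded gradient on the cube $Q:=v_0+(-2a,2a)^m$;
\item $b_n\to\infty$, $\ell_n\to\infty$ and $b_n/\ell_n\to0$.
\end{enumerate}
Fix a smooth cut-off $\eta\colon\R^m\to[0,1]$ that equals $1$ on
$\{|x-v_0|\le a\}$ and $0$ on $\{|x-v_0|>2a\}$, and let $\We_{n,j}$ be given by
\eqref{eq:W} with $g\eta$ in place of $g$. Then the series
\[
 \sigma^2:=\sum_{t\in\Z}\Cov\bigg(
 \sum_{k=1}^m\frac{\partial g}{\partial x_k}(v_0)X_0^k,\,
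 \sum_{k=1}^m\frac{\partial g}{\partial x_k}(v_0)X_t^k\bigg)
\]
converges to a nonnegative number, and
\begin{equation}\label{eq:main}
 \sqrt{b_n}\,\bigg(U_n-\frac1{b_n(b_n-1)}\sum_{1\le j\ne k\le b_n}
 \E\big[h(\We_{n,j},\We_{n,k})\big]\bigg)\to N(0,4\gamma^2)
\end{equation}
in distribution. Here
$\gamma^2:=\Cov(h(\sigma N,\sigma N'),h(\sigma N',\sigma N''))$, with $N,N',N''$
independent and standard normal.
\end{theorem}

\begin{remark}
\citet{DGS} assume \eqref{eq:dep} with $i^2$ in place of $|i|$, and they assume
$\sigma>0$. All the processes covered there are therefore covered here. The
cases $\sigma=0$ and $\gamma=0$ need no separate treatment below.
\end{remark}

The estimate behind Theorem~\ref{thm:main} also lets us remove the cut-off from
the centring.

\begin{proposition}\label{prop:centring}
In the setting of Theorem~\ref{thm:main}, suppose also that
$g(v_0+z)=\nabla g(v_0)\cdot z+O(|z|^2)$ as $z\to0$. Let
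\[
 Z_n:=\frac1{\sqrt{\ell_n}}\sum_{t=1}^{\ell_n}\sum_{k=1}^m
 \frac{\partial g}{\partial x_k}(v_0)\big(X_t^k-\E[X_0^k]\big)
\]
and let $Z_n'$ be an independent copy. Then
$\sqrt{b_n}\,(U_n-\E[h(Z_n,Z_n')])\to N(0,4\gamma^2)$ in distribution.
\end{proposition}

Proposition~2.7 of \citet{DGS} reaches this conclusion through the same
expansion of $g$, but with further conditions on the dependence coefficients and
on the growth of $b_n$.

\section{Proofs}

Apart from textbook facts, we use two limit theorems: \eqref{eq:hoeffding}, and
the central limit theorem for stationary martingale differences, which is
recalled in the appendix.

\subsection{Proof of Theorem~\ref{thm:iid}}

Let $q_n$ and $q$ be the quantile functions of $Y_{n,1}$ and $\xi$. Convergence
in distribution gives $q_n\to q$ almost everywhere on $(0,1)$. By uniform
integrability, $q\in\mathbb L^2(0,1)$ and
$r_n:=\|q_n-q\|_{\mathbb L^2(0,1)}\to0$. Let $\omega_1,\omega_2,\dots$ be
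independent and uniform on $(0,1)$. As the claim concerns only laws, we may take
$Y_{n,j}=q_n(\omega_j)$ and $\xi_j=q(\omega_j)$.

The difference $U_{b_n}(Y_{n,\bullet})-U_{b_n}(\xi_\bullet)$ is the average over
all pairs $\{j,k\}$ of the variables $h(Y_{n,j},Y_{n,k})-h(\xi_j,\xi_k)$. Each
has $\mathbb L^2$-norm at most $2Lr_n$. Disjoint pairs give independent
variables, and each pair meets $2b_n-3$ pairs, itself included. Hence
\[
 b_n\Var\big(U_{b_n}(Y_{n,\bullet})-U_{b_n}(\xi_\bullet)\big)
 \le b_n\,\frac{2b_n-3}{\binom{b_n}2}\,(2Lr_n)^2\le16L^2r_n^2\to0 .
\]
The theorem now follows from \eqref{eq:hoeffding} for the sequence $(\xi_j)$.
\qed

\subsection{Main steps of the proof of Theorem~\ref{thm:main}}

We deduce the theorem from two lemmas, which hold under its assumptions and are
proved in Section~\ref{sec:details}. The first collects routine facts about the
cut-off and about a single block. As in \citet{DGS}, they come from Chebyshev's
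inequality and the delta method.

\begin{lemma}\label{lem:one}
We have $\PP\big(U_n\ne U_{b_n}(\We_{n,\bullet})\big)\to0$. Moreover,
$\We_{n,1}\to\sigma N$ in distribution, and $\big((\We_{n,1})^2\big)_{n\ge1}$ is
uniformly integrable.
\end{lemma}

The second removes the dependence. For $I\subset\Z$, let $\F_I$ be the
$\sigma$-field generated by $(\varepsilon_u)_{u\in I}$, and set
\[
 Y_{n,j}:=\E\big[\We_{n,j}\mid\F_{B_{n,j}}\big].
\]
For fixed $n$ these variables are i.i.d., since they are the same function of
disjoint blocks of innovations.

\begin{lemma}\label{lem:key}
There is a constant $C$ such that $\|\We_{n,j}-Y_{n,j}\|_2\le C/\sqrt{\ell_n}$
for all $n$ and $j$.
\end{lemma}

By Lemma~\ref{lem:key}, \eqref{eq:lip} and the triangle inequality,
\begin{equation}\label{eq:compare}
 \sqrt{b_n}\,\big\|U_{b_n}(\We_{n,\bullet})-U_{b_n}(Y_{n,\bullet})\big\|_2
 \le2LC\sqrt{b_n/\ell_n}\to0 .
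\end{equation}
Since $Y_{n,1}-\We_{n,1}\to0$ in $\mathbb L^2$, Lemma~\ref{lem:one} shows that
$Y_{n,1}\to\sigma N$ in distribution and that $(Y_{n,1}^2)_{n\ge1}$ is uniformly
integrable. Theorem~\ref{thm:iid} therefore gives
\[
 \sqrt{b_n}\,\big(U_{b_n}(Y_{n,\bullet})-\E[U_{b_n}(Y_{n,\bullet})]\big)
 \to N(0,4\gamma^2).
\]
By \eqref{eq:compare}, we may replace $Y_{n,\bullet}$ by $\We_{n,\bullet}$ both
in the statistic and in its expectation. By Lemma~\ref{lem:one}, we may then
replace the statistic by $U_n$. This is \eqref{eq:main}. \qed

\subsection{Proof details}\label{sec:details}

Put $G:=g\eta$, $V_t:=(X_t,\dots,X_t^m)-v_0$ and
$S_n:=\ell_n^{-1/2}\sum_{t=1}^{\ell_n}V_t$, so that
\begin{equation}\label{eq:WS}
 \We_{n,1}=\sqrt{\ell_n}\,G\big(v_0+S_n/\sqrt{\ell_n}\big).
\end{equation}
The function $G$ is Lipschitz on $\R^m$, say with constant $K$. Indeed, $\eta$
is Lipschitz and vanishes outside $Q$, and $g$ is Lipschitz and bounded on $Q$.
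This settles the case of two points in $Q$, while for $x\in Q$ and $y\notin Q$
we have $|G(x)-G(y)|=|g(x)|\,|\eta(x)-\eta(y)|$.

Let $d_i:=\|V_0-V_0^{*,i}\|_2\le\sum_{k=1}^m\delta_i((X_t^k)_{t\in\Z})$. Then
$\|V_t-V_t^{*,i}\|_2=d_{i-t}$ by stationarity, and $D:=\sum_{i}|i|\,d_i$ is
finite by \eqref{eq:dep}. For every finite interval $B\subset\Z$,
\begin{equation}\label{eq:count}
 \sum_{t\in B}\sum_{i\notin B}d_{i-t}
 =\sum_{u\in\Z}d_u\,\#\{t\in B:t+u\notin B\}\le D .
\end{equation}

We also need an observation of \citet{Wu}; see also \citet[Lemma~1]{EVW}. Let
$Y$ be a square integrable function of the innovations, possibly vector-valued,
and let $i\notin I\subset\Z$. Then
$\E[Y\mid\F_I]=\E[Y^{*,i}\mid\F_{I\cup\{i\}}]$, because both sides are obtained
by integrating out the arguments of $Y$ with index outside $I$. Conditional
expectation is a contraction, so
\begin{equation}\label{eq:wu}
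 \big\|\E[Y\mid\F_{I\cup\{i\}}]-\E[Y\mid\F_I]\big\|_2\le\|Y-Y^{*,i}\|_2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
By the classical Lemma~\ref{lem:clt} in the appendix, $S_n\to N(0,\Sigma)$ in
distribution, where $\Sigma=\sum_t\E[V_0V_t^\top]$, and $(|S_n|^2)_{n\ge1}$ is
uniformly integrable. Since $G=g$ on $\{|x-v_0|\le a\}$, a union bound gives
\[
 \PP\big(U_n\ne U_{b_n}(\We_{n,\bullet})\big)
 \le b_n\,\PP\big(|S_n|>a\sqrt{\ell_n}\big)
 \le\frac{b_n\,\E|S_n|^2}{a^2\ell_n}\to0 .
\]
We have $G(v_0)=0$ and $\sigma^2=\nabla g(v_0)^\top\Sigma\,\nabla g(v_0)$, so the
delta method applied to \eqref{eq:WS} yields $\We_{n,1}\to\sigma N$. Uniform
integrability follows from $|\We_{n,1}|\le K|S_n|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By stationarity we may take $j=1$. Write $W=\We_{n,1}$ and $B=B_{n,1}$. Start
from $I=B$ and add the elements of $\Z\setminus B$ to $I$ one at a time. The
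martingale $\E[W\mid\F_I]$ starts at $Y_{n,1}$ and converges to $W$ in
$\mathbb L^2$. We bound its increments by \eqref{eq:wu}, and then use
\eqref{eq:WS} and \eqref{eq:count}:
\[
 \|W-Y_{n,1}\|_2\le\sum_{i\notin B}\|W-W^{*,i}\|_2
 \le\frac K{\sqrt{\ell_n}}\sum_{i\notin B}\sum_{t\in B}d_{i-t}
 \le\frac{KD}{\sqrt{\ell_n}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:centring}]
As $G$ is Lipschitz, the assumption gives
$|G(v_0+z)-\nabla g(v_0)\cdot z|\le C'|z|^2$ for some $C'$ and all $z\in\R^m$.
Since $Z_n=\nabla g(v_0)\cdot S_n$, it follows that
$\E|\We_{n,1}-Z_n|\le C'\,\E|S_n|^2/\sqrt{\ell_n}$. Hence
$\E|Y_{n,1}-Z_n|=O(\ell_n^{-1/2})$ by Lemma~\ref{lem:key}. Applying
\eqref{eq:lip} to two independent copies of the pair $(Y_{n,1},Z_n)$, we get
\[
 \E[U_{b_n}(Y_{n,\bullet})]-\E[h(Z_n,Z_n')]=O(\ell_n^{-1/2})=o(b_n^{-1/2}).
\]
Together with \eqref{eq:compare} and \eqref{eq:main}, this proves the claim.
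\end{proof}

\appendix
\section{An auxiliary result for functionals of i.i.d.\ sequences}

The ordinary central limit theorem for $S_n$ is well known; see, for example,
Proposition~2 and Theorem~1 of \citet{EVW}, which \citet{DGS} quote as well. For
completeness we derive it from \eqref{eq:count} and \eqref{eq:wu}, using the
martingale approximation of \citet{Go} and \citet{Han}. We rely on the following
theorem of \citet{Bi61} and \citet{Ib}, extended to vectors by the
Cram\'er--Wold device: if $(M_i)$ is a stationary ergodic sequence of square
integrable martingale differences, then
$\ell^{-1/2}\sum_{i=1}^\ell M_i\to N(0,\E[M_0M_0^\top])$ in distribution as
$\ell\to\infty$.

\begin{lemma}\label{lem:clt}
Under the assumptions of Theorem~\ref{thm:main}, the series
$\Sigma=\sum_{t\in\Z}\E[V_0V_t^\top]$ converges absolutely, $S_n\to N(0,\Sigma)$
in distribution, and $(|S_n|^2)_{n\ge1}$ is uniformly integrable.
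\end{lemma}

\begin{proof}
Let $P_iY:=\E[Y\mid\F_{(-\infty,i]}]-\E[Y\mid\F_{(-\infty,i-1]}]$. By martingale
convergence and Kolmogorov's zero-one law, $V_t$ is the orthogonal sum
$\sum_iP_iV_t$. By \eqref{eq:wu}, $\|P_iV_t\|_2\le d_{i-t}$. Thus
$M_i:=\sum_tP_iV_t$ converges in $\mathbb L^2$. The $M_i$ are martingale
differences, and they are stationary and ergodic, being the shifts of one
function of an i.i.d.\ sequence. By orthogonality and stationarity,
\[
 \Sigma=\sum_{t,i}\E\big[P_iV_0\,(P_iV_t)^\top\big]
 =\sum_{t,i}\E\big[P_0V_{-i}\,(P_0V_{t-i})^\top\big]=\E[M_0M_0^\top],
\]
where the series are dominated by $(\sum_id_i)^2<\infty$. For $B=B_{n,1}$, the
bound \eqref{eq:count} and its mirror image give
\[
 \Big\|\sum_{t\in B}V_t-\sum_{i\in B}M_i\Big\|_2
 =\Big\|\sum_{t\in B,\,i\notin B}P_iV_t-\sum_{t\notin B,\,i\in B}P_iV_t\Big\|_2
 \le2D .
\]
Hence $S_n\to N(0,\Sigma)$ and $\E|S_n|^2\to\operatorname{tr}\Sigma$. Finally,
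nonnegative integrable variables that converge in distribution, and whose means
converge to the finite mean of the limit, are uniformly integrable
\citep[Theorem~5.4]{Bi68}.
\end{proof}

\end{document}
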